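# Identifiability of Concordance in Crowdsourcing with Group-Specific Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crowdsourcing model of Xu, Yuan, Wang and Qu labels a task by consulting the worker group with the largest latent concordance. Crowd labels, however, reveal only differences between the concordances of a single worker. We determine when the rotation structure of the model supplies the missing levels. Consider $C$ categories, $D$ worker groups and a known latent dimension $k\ge2$. Suppose that the task factors have full rank and that each group spans $r$ dimensions. For almost all rotations and group subspaces, the concordances are identifiable if and only if
$$D\{(C-1)r(r+1)/2-kr\}\ \ge\ k(k+1)/2-1,$$
apart from two exceptional families. When $C=3$ and $r=k$ is odd, the expression in braces must be replaced by $k-3$. When $C=4$, $D=1$ and $r=k\ge3$, identification fails. If identification fails and $D\ge2$, the labels themselves are unidentifiable on an open set of centroids. If it holds, a linear algorithm recovers the concordances at the rate at which the logits are estimated, given $r$, the worker groups and bounded, well-conditioned factors. The main step is an interpolation theorem for subspaces of a quadric.

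**Key words:** Generic identifiability; Isotropic subspaces; Label aggregation; Latent factor model.

## 1 Introduction

A method for aggregating crowd labels must sort tasks into categories and then name each category. The second step requires a decision about whom to trust. Confusion matrix models [5] usually trust the majority. Xu, Yuan, Wang and Qu [11] proposed an alternative that allows experts to be a minority. They place tasks and workers in a common latent space, and obtain a worker's opinions on different categories through rotations shared by the worker's group. The group whose opinion has the largest inner product with a task centroid, called its concordance, names the category.

This rule compares concordances across workers, while the likelihood uses them only through a softmax for each task and worker. Adding the same amount to all concordances of one worker on one task changes no probability, but may change who is trusted. The convergence in Hellinger distance studied in [11] cannot detect such a shift. Only the requirement that opinions be related by rotations can exclude it. We therefore ask: *when do the rotations determine the concordances?*

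Existing identification results do not answer this question. Results for crowdsourcing such as [6] concern confusion matrices. General softmax representations are identified up to a linear map [9], and a quantitative version is given in [7]. Reizinger et al. [8] give conditions under which unit-norm class vectors reduce the linear map to an orthogonal one. Their setting corresponds to one group of identical workers, and these softmax results use more classes than latent dimensions. The closest geometric result is due to Carlini, Catalisano and Geramita [1], who count the quadrics through general linear subspaces. Our subspaces are not general, because they already lie on a quadric, and different groups are coupled through the task space.

In this paper, we give a necessary and sufficient condition for generic identification, for all $C\ge2$, $D\ge1$, $k\ge2$ and every common group rank $r$. It shows that variation within a group can replace categories. One group of identical workers needs $k(k+3)/2$ categories, whereas five categories suffice in every dimension for a group of full rank. In contrast, three categories in three dimensions are insufficient for any number of groups. We also show that failure affects the labels when there are at least two groups, and we give a stable recovery procedure for the identified case with known groups.

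Section 2 fixes notation. Section 3 gives an example and reduces the problem to linear equations, which Section 4 turns into an algorithm. Section 5 states the main results and Section 6 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Background and Notations

There are $m$ tasks and $n$ workers. Task $i$ has a factor $a_i\in\mathbb R^k$ and a cluster $U_i\in\{0,\dots,C-1\}$. Worker $j$ has a factor $b_j\in\mathbb R^k$ and a group $V_j\in\{1,\dots,D\}$. Group $d$ has orthogonal matrices $O^{(d)}_0=I,O_1^{(d)},\dots,O^{(d)}_{C-1}$. In the model of [11], the crowd labels $R_{ij}$ are independent, with
$$P(R_{ij}=c)\propto\exp(S_{ijc}),\qquad S_{ijc}=a_i'O_c^{(V_j)}b_j .\tag{1}$$
We call $S_{ijc}$ the *concordances* and $\theta_{ijc}=S_{ijc}-S_{ij0}$ the *logits*. Let $\alpha_h$ be the mean of $a_i$ over cluster $h$, and let $\beta_{c,d}$ be the mean of $O_c^{(d)}b_j$ over group $d$. The high-quality worker assumption of [11] says that the true label of cluster $h$ is the first component of
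$$\arg\max_{(c,d)}\ \alpha_h'\beta_{c,d}.\tag{2}$$
The objective in (2) is the average of $S_{ijc}$ over cluster $h$ and group $d$.

Two parameters with the same $k$ are *equivalent* if all their logits agree. They then give the same distribution of observed labels under any fixed assignment of tasks to workers. The concordances are *identifiable* if every equivalent parameter with the same worker groups has the same $S$. The following assumption is imposed on the true parameter only.

**Assumption 1.** We have $k\ge2$ and $C\ge2$. The matrix $A=(a_1,\dots,a_m)'$ has rank $k$. The factors of each worker group span a subspace of dimension $r$, where $1\le r\le k$.

Groups of identical workers have $r=1$, and groups that vary in all directions have $r=k$. Let the columns of $F_{d0}\in\mathbb R^{k\times r}$ be an orthonormal basis of the span of group $d$. Write
$$b_j=F_{d0}x_j,\qquad F_{dc}=O_c^{(d)}F_{d0},\qquad \Delta_{dc}=F_{dc}-F_{d0}.$$
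For $V_j=d$, we then have $S_{ijc}=a_i'F_{dc}x_j$ and $\theta_{ijc}=a_i'\Delta_{dc}x_j$.

We call the $F_{dc}$ *frames*. "Almost all frames" refers to the law under which they are the first $r$ columns of independent Haar matrices in $SO(k)$. Throughout, $t(a)=a(a+1)/2$, and $\bar x_d$ is the mean of $x_j$ over group $d$.

## 3 Methodology

### 3.1 Equal Distributions with Different Labels

Take $C=k=3$ and $D=2$, and index coordinates and categories modulo 3. For a positive definite correlation matrix $G$, the vectors $v_c=G^{1/2}e_c$ have unit length, so $H_c=2v_cv_c'-I$ is a rotation. Fix vectors $u_i,w_j\in\mathbb R^3$ and put $a_i=G^{-1/2}u_i$. Define the worker parameters by
$$b_j=H_0G^{-1/2}w_j,\quad O_c^{(1)}=H_cH_0\qquad\text{in group 1},$$
$$b_j=H_2G^{-1/2}w_j,\quad O_c^{(2)}=H_{c-1}H_2\qquad\text{in group 2}.$$
In group 1,
$$S_{ijc}=2u_{i,c}w_{j,c}-u_i'G^{-1}w_j ,$$
and in group 2 the same holds with $c-1$ in place of $c$ on the right. Hence the logits do not depend on $G$.

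Let the $u_i$ average to $e_h$ in cluster $h$. Let the $w_j$ average to $(2,2,2)'$ in group 1 and to $(1,1,1)'$ in group 2. The best concordances for cluster $h$ are as follows.

| Off-diagonal entries of $G$ | Group 1, at $c=h$ | Group 2, at $c=h+1$ | Label from (2) |
|---|---|---|---|
| $0$ | $2$ | $1$ | $h$ |
| $-1/3$ | $-2$ | $-1$ | $h+1$ |

The two parameters generate the same data and disagree on every true label, however large $m$ and $n$ are. The label consistency stated in Corollary 2 of [11] therefore requires an identification hypothesis.

### 3.2 Calibration Equations

Let $\mathcal Q$ be the vector space of solutions of
$$F_{dc}'GF_{dc}+F_{dc}'Y_d+Y_d'F_{dc}+K_d=0\qquad\text{for all }d,c.\tag{3}$$
The unknowns are a symmetric $k\times k$ matrix $G$, $k\times r$ matrices $Y_d$, and symmetric $r\times r$ matrices $K_d$. The *trivial solution* is $(G,Y_d,K_d)=(I,0,-I)$.

**Proposition 1.** *Suppose that Assumption 1 holds.*

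*(a) Each solution with $G$ positive definite gives an equivalent parameter with the same worker groups and with concordances $S_{ijc}+a_i'G^{-1}Y_{V_j}x_j$. If the original matrices are rotations and the solution is near the trivial one, the new matrices can be chosen to be rotations.*

*(b) If $\dim\mathcal Q=1$, the concordances are identifiable, and $A$ is determined up to a scalar and an orthogonal transformation.*

Subtracting the equation for $c=0$ and putting $N_d=GF_{d0}+Y_d$ turns (3) into
$$\Delta_{dc}'G\Delta_{dc}+\Delta_{dc}'N_d+N_d'\Delta_{dc}=0,\qquad c=1,\dots,C-1.\tag{4}$$
This system uses only the differences that appear in the logits. Its trivial solution satisfies $G^{-1}N_d=F_{d0}$, which is the missing level.

## 4 Algorithm and Implementation

We first factor the logits and then restore the geometry by solving (4). This order follows the factorization method of Tomasi and Kanade [10] in computer vision.

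**Algorithm 1.** The inputs are $k$, $r$, the worker groups, and estimates $\hat\theta_{ijc}$ of all logits. Let $\hat\Theta_{dc}$ be the matrix of estimates for group $d$ and category $c\ge1$, with tasks as rows.

- **Step 1.** Place all $\hat\Theta_{dc}$ side by side. Let $\hat A$ be $\sqrt m$ times the $k$ leading left singular vectors.
- **Step 2.** For each $d$, stack the $\hat\Theta_{dc}$ vertically. Let $\hat X_d$ be $\sqrt n$ times the $r$ leading right singular vectors. Set $\hat\Delta_{dc}=\hat A'\hat\Theta_{dc}\hat X_d/(mn)$.
- **Step 3.** Find a unit vector $(\hat G,\hat N_1,\dots,\hat N_D)$ that minimizes the squared residual of (4), with $\hat\Delta$ in place of $\Delta$.
- **Step 4.** Estimate the concordances for group $d$ and category $c$ by $\hat A(\hat\Delta_{dc}+\hat G^{-1}\hat N_d)\hat X_d'$, where $\hat\Delta_{d0}=0$. Given task clusters, apply (2) to the block averages.

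Steps 1–3 are singular value decompositions and need no initialization. The size of Step 3 does not depend on $m$ or $n$.

## 5 Theory

In (4), each group contributes $(C-1)t(r)$ equations and $kr$ unknowns of its own. The shared matrix $G$ has $t(k)-1$ unknowns up to scale. Define
$$\kappa=\begin{cases}k-3,&\text{if } C=3\text{ and }r=k\text{ is odd},\\ (C-1)t(r)-kr,&\text{otherwise.}\end{cases}$$
We say that **condition (T)** holds if $D\kappa\ge t(k)-1$ and we are not in the case $C=4$, $D=1$, $r=k\ge3$.

**Theorem 1.** *Let $k\ge2$, $C\ge2$, $D\ge1$ and $1\le r\le k$. For almost all frames, $\dim\mathcal Q=1$ if and only if (T) holds. If $r<k$ or $C=3$, then for almost all frames*
$$\dim\mathcal Q=\max\{1,\ t(k)-D\kappa\}.$$

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) For almost all frames, the concordances are identifiable if and only if (T) holds.*

*(b) Suppose that (T) holds. Fix the $x_j$ so that each group has more than $D(r-1)$ workers, any $r$ of whom have linearly independent $x_j$. For almost all frames, every equivalent parameter with at most $D$ worker groups has the same partition of workers and the same concordances.*

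**Corollary 1.** *Under Assumption 1 and for almost all frames, groups with $r=1$ have identifiable concordances exactly when $D(C-k-1)\ge t(k)-1$. For $r=k$, the conditions are as follows.*

| $C$ | $k$ | Identifiable exactly when |
|---|---|---|
| $2$ | any | never |
| $3$ | $2$ | always |
| $3$ | $3$ | never |
| $3$ | even, $\ge4$ | $D\ge k/2+1$ |
| $3$ | odd, $\ge5$ | $D\ge (k-1)(k+2)/(2k-6)$ |
| $4$ | any | $D\ge2$ or $k=2$ |
| $\ge5$ | any | always |

**Remark 1.** The first simulation in [11] has $C=3$ and tunes over $2\le k\le5$ and $2\le D\le6$. In that range, (T) holds only for $r=k=2$, and for $r=k=4$ with $D\ge3$. Our statements for $C=2$ concern model (1), and not binary models that fix the level by a separate normalization.

Next, we show that the failure of (T) reaches the labels.

**Theorem 3.** *Suppose that Assumption 1 holds, $D\ge2$, and (T) fails. For almost all frames, there is a nonempty open set of centroids $(\alpha_0,\bar x_1,\dots,\bar x_D)$ with the following property. Each parameter with such centroids has an equivalent parameter, with the same memberships, under which (2) gives cluster $0$ a different label. The maximizer in (2) for this cluster is unique under both parameters.*

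*If $\kappa<0$, then for almost all centroids, any prescribed group wins (2) for cluster $0$ under some equivalent parameter.*

**Remark 2.** Every estimator mislabels cluster $0$ with probability at least $1/2$ under one of the two parameters. A penalty may prefer one of them, but that preference is an additional assumption about the truth.

Finally, identification is stable.

**Theorem 4.** *Fix frames with $\dim\mathcal Q=1$ and a constant $\tau\ge1$. Suppose that $\|a_i\|,\|x_j\|\le\tau$, and that the smallest eigenvalues of $A'A/m$ and of each $n^{-1}\sum_{V_j=d}x_jx_j'$ are at least $1/\tau$. Run Algorithm 1 with the true $k$, $r$ and worker groups, and put $\epsilon^2=(mn)^{-1}\sum_{i,j,c}(\hat\theta_{ijc}-\theta_{ijc})^2$. There are $\epsilon_0,M>0$, depending only on the frames and $\tau$, such that $\epsilon\le\epsilon_0$ implies*
$$(mn)^{-1}\sum_{i,j,c}(\hat S_{ijc}-S_{ijc})^2\le M^2\epsilon^2 .$$
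*Suppose further that the true task clusters are supplied, that each has at least $m/\tau$ tasks, and that each maximum in (2) exceeds the other values by more than $M\epsilon$. Then all predicted labels are correct.*

**Remark 3.** When the true and fitted logits are bounded, the Hellinger distance used in [11] is equivalent to $\epsilon$ up to constants. Under the conditions of Theorem 4, any Hellinger rate thus carries over to the concordances.

## 6 Discussion

The rotations in [11] were introduced to share information among workers. They also make concordances comparable across groups, and under Assumption 1 they generically do so exactly under (T). With few categories, this depends on variation within groups, which the multi-centroid penalty of [11] is designed to reduce.

Our classification is generic and assumes a common rank $r$. When $r=k$, it also assumes that the true matrices have determinant one. Particular frames can be examined directly through (3). Theorem 4 takes the memberships as given, and we have not studied how its constant grows as groups become homogeneous. We report no numerical experiments. Finally, identifying the most concordant group does not establish that this group is right, which remains an assumption.

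## Supplementary Materials

### S.1 Proof of Proposition 1

(a) Put $M_{dc}=G^{1/2}(F_{dc}+G^{-1}Y_d)$. By (3), $M_{dc}'M_{dc}$ does not depend on $c$, so $M_{dc}=\tilde O_c^{(d)}M_{d0}$ for orthogonal matrices with $\tilde O_0^{(d)}=I$. Take $\tilde a_i=G^{-1/2}a_i$ and $\tilde b_j=M_{d0}x_j$. This gives the stated concordances, whose shift does not depend on $c$. For $r<k$, the determinant can be corrected by a reflection that fixes the columns of $M_{d0}$. For $r=k$, it is preserved near the trivial solution by continuity.

(b) First, for each $d$,
$$v'\Delta_{dc}=0\text{ for all }c\quad\Longrightarrow\quad v=0.\tag{5}$$
Otherwise $G=0$ and $N_d=v\xi'$, with $\xi\ne0$ and the other $N$'s zero, would be a second solution of (4).

Equivalence means that $\tilde A(\tilde O_c^{(d)}-I)\tilde b_j=A\Delta_{dc}x_j$. By (5), the right sides span the column space of $A$. Thus $\tilde A=AP$ with $P$ invertible, and
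$$P(\tilde O_c^{(d)}-I)\tilde b_j=\Delta_{dc}x_j.$$
A common fixed vector $u$ of the matrices of group $d$ satisfies $u'P^{-1}\Delta_{dc}=0$ for all $c$, so $u=0$. The last display therefore determines $\tilde b_j$ linearly, say $\tilde b_j=H_dx_j$. It follows that
$$P\tilde O_c^{(d)}H_d=F_{dc}+W_d,\qquad W_d=PH_d-F_{d0}.$$
With $G=(PP')^{-1}$, we have $(F_{dc}+W_d)'G(F_{dc}+W_d)=H_d'H_d$. This is a solution of (3) with $Y_d=GW_d$. Hence $G$ is scalar and $W_d=0$, which proves (b). ∎

### S.2 Geometric Preliminaries

We now work over $\mathbb C$, and a prime still denotes the transpose. "General" means outside a proper algebraic subset. Put $\nu=k+r$ and $E=\mathbb C^k\times\{0\}\subset\mathbb C^\nu$. We identify quadratic forms with symmetric matrices.

Let $\mathcal P$ be the space of tuples $q=(q_1,\dots,q_D)$ of forms on $\mathbb C^\nu$ with a common restriction $G$ to $E$. For a configuration $L=(L_{dc})$ of subspaces, let $\mathcal Q(L)$ consist of the tuples in which each $q_d$ vanishes on every $L_{dc}$. Equation (3) is the case
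$$L_{dc}=\operatorname{col}\begin{pmatrix}F_{dc}\\ \mathrm iI_r\end{pmatrix},\qquad q_d=\begin{pmatrix}G&-\mathrm iY_d\\-\mathrm iY_d'&-K_d\end{pmatrix}.$$
These subspaces are *isotropic*, meaning that the form $I$ vanishes on them.

For $2a\le\nu$, the isotropic $a$-planes have codimension $t(a)$ in the Grassmannian. They form an irreducible variety if $2a<\nu$, and have two components if $2a=\nu$ [4, Lecture 22]. When $r=k$, we keep the component given by $SO(k)$. Complex frames parametrize a dense open subset of this variety, and real frames are Zariski dense in it. A property of general isotropic configurations thus holds for almost all frames.

Let $S^2L$ denote the symmetric matrices with column space in $L$. For $\omega_{dc}\in S^2L_{dc}$, write $\langle q,\omega\rangle=\sum_{d,c}\operatorname{tr}(q_d\omega_{dc})$. These functionals are exactly the linear combinations of the equations defining $\mathcal Q(L)$. Call $\omega$ a *stress* if the functional vanishes on $\mathcal P$. Equivalently,
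$$\Omega_d:=\sum_c\omega_{dc}\in S^2E\quad\text{for all }d,\qquad\sum_d\Omega_d=0.$$
The term comes from rigidity theory [3]. Differentiating at a general point, as in the next lemma, is familiar there and in the study of secant varieties [2].

**Lemma 1.** *Let $L$ minimize $\dim\mathcal Q(L)$ among isotropic configurations of the given dimensions, and let $\omega_{dc}\in S^2L_{dc}$. Suppose that $\langle\cdot,\omega\rangle$ vanishes on $\mathcal Q(\tilde L)$ for all isotropic $\tilde L$ near $L$. Then $q_d\omega_{dc}=\omega_{dc}q_d$ for all $q\in\mathcal Q(L)$ and all $d,c$.*

*Proof.* For a skew-symmetric $Z$, replace one subspace $L_{dc}$ by $e^{uZ}L_{dc}$. The system has locally constant rank, so $q$ extends to a smooth family of solutions $q(u)$. The other subspaces are unchanged, so the hypothesis gives $\operatorname{tr}\{q_d(u)\omega_{dc}\}=0$. Also $\operatorname{tr}\{q_d(u)e^{uZ}\omega_{dc}e^{-uZ}\}=0$. Differentiating the difference at $u=0$ gives $\operatorname{tr}\{Z(\omega_{dc}q_d-q_d\omega_{dc})\}=0$. The commutator is skew-symmetric and $Z$ is arbitrary, so the commutator vanishes. ∎

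**Lemma 2.** *Consider forms of rank $\rho$ and corank $z$, and put $s=(a-\lceil\rho/2\rceil)_+$.*

*(a) The $a$-planes on which one such form vanishes have codimension at least $t(a)-t(s)$.*

*(b) Among the forms vanishing on a fixed $a$-plane, those of rank $\rho$ have codimension at least $t(z)-t(s)$.*

*Proof.* The planes meeting the kernel in dimension $b$ have codimension $b(\rho-a+b)$. The form must vanish on their image modulo the kernel. This requires $j=\rho-2(a-b)\ge0$ and imposes $t(a-b)$ further conditions. The total is $t(a)-t(b)+bj$. Since $s=(b-\lceil j/2\rceil)_+$, we have $t(b)-t(s)\le bj$, which proves (a).

For (b), count pairs of a form and a plane. Forms of corank $z$ have codimension $t(z)$ among all forms, and the general linear group is transitive on $a$-planes, so (a) gives the bound. ∎

We also use the following published result. Our stratification by rank follows the method of its proof.

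**Fact** [1, Theorem 3.2]. *Take at least two general subspaces of $\mathbb C^N$, of dimensions $a_1\ge a_2\ge\cdots\ge1$ with $a_1+a_2\le N$. The forms vanishing on all of them make up a space of dimension $\max\{0,t(N)-\sum_lt(a_l)\}$.*

### S.3 Proof of Theorem 1 for $r<k$

We show that a stress and a second solution together would produce too large a family of singular solutions.

**Step 1: the first stress.** Build the configuration one basis vector at a time, completing each group before starting the next. Groups not yet started are omitted. We record subspaces together with their bases, which does not affect codimensions.

At a stage with dimensions $r_{dc}\le r$, let $\mathcal X$ be the variety of all configurations, isotropic or not. Let $\mathcal I$ be the set of pairs $(q,L)$ with $q\in\mathcal Q(L)$ and with $G$ and all $q_d$ nonsingular. Consider changes of coordinates, one for each group, that preserve $E$ and agree on it. They form a connected group that acts transitively on such tuples $q$. Hence $\mathcal I$ consists of the translates of the pairs $(I,L)$ with $L$ isotropic. It is irreducible, of dimension
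$$e=\dim\mathcal P+\dim\mathcal X-\sum_{d,c} t(r_{dc}).$$

If a general isotropic configuration has no nonzero stress, the equations are independent near it. The solution $I$ then extends to all nearby points of $\mathcal X$, so $\mathcal I\to\mathcal X$ has dense image.

If the final stage has no nonzero stress, then $\dim\mathcal Q=t(k)-D\kappa$ and we are done. Otherwise, consider the first stage at which a general isotropic $L$ has one. For a general point of $\mathcal I$, deleting the last vector gives a configuration $L^-$ that is general among *all* configurations of the preceding stage. We will prove that $\ell=\dim\mathcal Q(L)$ equals 1.

If this stage has at least two groups, we claim that
$$\text{a solution with }G=0\text{ is zero, at this stage and at the final one.}\tag{6}$$
Indeed, a single complete group then has no nonzero stress. By the density just proved, the Fact applies to $E$ together with the subspaces of any one group. The stress is nonzero on the last group, so the conditions imposed by that group and $E$ are dependent. By the Fact, only the zero form satisfies them. The same then holds for a complete group, which proves (6).

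It now suffices to prove $\ell=1$. If the stage has one group, this makes every $q_d$ scalar at the final stage. If it has several groups, it makes $G$ scalar, and (6) applies. Either way $\dim\mathcal Q=1$, and the formula follows because always $\dim\mathcal Q\ge t(k)-D\kappa$.

**Step 2: singular solutions.** Suppose that $\ell\ge2$. By Lemma 1, each $q\in\mathcal Q(L)$ commutes with each stress $\omega$. Thus $q_d\omega_{dc}\in S^2L_{dc}$. Also $q_d\Omega_d\in S^2E$, and its block on $E$ is $G\Omega_d$. Therefore $q\omega=(q_d\omega_{dc})$ is again a stress.

These operators on the space of stresses commute, since the symmetry of $q_d\tilde q_d\omega_{dc}$ gives $q_d\tilde q_d\omega_{dc}=\omega_{dc}\tilde q_dq_d=\tilde q_dq_d\omega_{dc}$. They have a common eigenvector $\omega$, whose eigenvalue is linear in $q$. Consequently $q\omega=0$ for all $q$ in a hyperplane of $\mathcal Q(L)$.

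Choose a group $d$ on which $\omega$ is nonzero. The column spaces of the $\omega_{dc}$ span at least two dimensions. If they spanned a line, only one $\omega_{dc}$ could be nonzero, since general $L_{dc}$ meet pairwise in zero when $r<k$. That matrix would equal $\Omega_d$, contradicting $L_{dc}\cap E=0$. Hence $q_d$ has corank at least 2 throughout the hyperplane.

The image of $\mathcal I$ in $\mathcal X$ has dimension $e-\ell$, and each hyperplane has dimension $\ell-1$. We obtain a family of pairs $(q,L)$ of dimension at least $e-1$, in which $q\ne0$, some $q_d$ has corank at least 2, and $L^-$ is general. Passing to a subfamily of dimension at least $e-1$, fix the ranks
$$\gamma=\operatorname{rank}G,\qquad g=k-\gamma,\qquad\rho_d=\operatorname{rank}q_d,\qquad z_d=\nu-\rho_d.$$
With several groups, (6) gives $\gamma\ge1$. In all cases every $\rho_d\ge1$.

**Step 3: bounds within a group.** We use the following principle. Suppose that each member of a cone of nonzero forms, or of nonzero tuples, vanishes on a set of configurations of codimension at least $\mu$. If some member vanishes on a general configuration, then the cone has dimension greater than $\mu$. This follows by counting pairs modulo scaling. Only finitely many cones occur below, so the principle applies to $L^-$.

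Fix a group and drop its index. Put
$$p=\lceil\rho/2\rceil,\qquad s_c=(r_c-p)_+,\qquad\sigma=\sum_cs_c,\qquad w=2z-\sigma,$$
and let $\eta$ be the number of positive $s_c$. Since $r<k$,
$$2s_c\le2r-\rho\le z-1\qquad\text{whenever }s_c>0.\tag{7}$$
By Lemma 2(a), a subspace with $s_c>0$ contributes codimension at least $ps_c+t(p)$. Deleting one vector lowers this bound by at most $p$. So the group's part of $L^-$ contributes at least
$$\mu=p\{\sigma+\eta(p+1)/2-1\}.$$
The forms of rank $\rho$ have dimension $t(\nu)-t(z)=\rho(2z+\rho+1)/2$. For $\eta\ge4$, the bounds $p\ge\rho/2$ and $p\ge1$ give
$$\mu-\{t(\nu)-t(z)\}\ \ge\ \tfrac\rho2(\eta-4-w).\tag{8}$$
The left side is negative by the principle. Thus $w\ge2$ if $\eta\ge5$. If $\eta\le4$ and $z\ge1$, then (7) gives $w\ge2$ directly. Using (7) once more, we conclude that
$$w\ge2\ \text{ if }z\ge1,\qquad t(z)-\sum_ct(s_c)\ge\frac{w(z+1)}4 .\tag{9}$$

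Suppose that there is only one group. By Lemma 2(a), the pairs with the given $\rho$ have dimension at most $e-t(z)+\sum_ct(s_c)$. As $z\ge2$, this is at most $e-3/2$, contradicting Step 2.

**Step 4: several groups.** Put $y_d=(g-\lceil(\rho_d-\gamma)/2\rceil)_+$. Fix $G$ and write $E=E_1\oplus\ker G$. The Schur complement of the $E_1$ block in $q_d$ is a form that vanishes on $\ker G$ and has rank $\rho_d-\gamma$ and corank $z_d$. In particular, $y_d\le z_d$.

For fixed entries of $q_d$ in the rows of $E_1$, the remaining free entries correspond bijectively to the forms vanishing on $\ker G$. By Lemma 2(b), the extensions of $G$ of rank $\rho_d$ therefore have codimension at least $t(z_d)-t(y_d)$. Together with Lemma 2(a), this bounds the dimension of our family by $e-\delta$, where
$$\delta=t(g)+\sum_d\psi_d,\qquad\psi_d=t(z_d)-t(y_d)-\sum_ct(s_{dc}).$$
It remains to show that $\delta>1$.

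Again drop the group index, and put $f=z-y$. Whenever $s_c>0$,
$$s_c\le f-1.\tag{10}$$
For $y=0$, this follows from (7). For $y>0$, add the inequalities $s_c\le r-\rho/2$ and $y\le k-(\gamma+\rho)/2$, and use $\gamma\ge1$.

Call a group *good* if $w\ge y$, that is, if $\sigma\le2f+y$. For a good group, (7) and (10) give
$$\sum_ct(s_c)\le\frac{2f+y}2\min\Big\{\frac{z+1}2,f\Big\}\le\frac{f(z+1)+yf}2=t(z)-t(y),$$
so $\psi\ge0$. If all groups are good, choose one with $z\ge2$. Since $y\le g$, (9) gives $\delta\ge t(g)-t(y)+w(z+1)/4\ge3/2$.

Otherwise, let $\mathcal B$ be the nonempty set of groups with $w<y$. Such a group has $z\ge1$, hence $y>w\ge2$. It also has $\sigma>z+f$, so $\eta\ge1$, and $f\ge2$ by (10). If $\eta\le3$, then (7) and (10) would give $\sigma\le(z-1)+(f-1)$. Hence $\eta\ge4$.

Apply the principle of Step 3 to the tuples $(q_d)_{d\in\mathcal B}$ with the given ranks. They form a cone of dimension at most
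$$t(k)-t(g)+\sum_{\mathcal B}\{t(\nu)-t(k)-t(z_d)+t(y_d)\},$$
and this must exceed $\sum_{\mathcal B}\mu_d$. By (8),
$$\gamma g+t(\gamma)=t(k)-t(g)>\sum_{\mathcal B}\{t(k)-t(y_d)-\rho_dw_d/2\}.$$
For one summand, put $h=g-y$. Then $\rho/2\le h+\gamma/2$ and $t(k)-t(y)=(\gamma+h)y+t(\gamma+h)$. Since $y>w$, the summand is at least $\gamma(2y-w)/2+t(\gamma)$. Therefore
$$\sum_{\mathcal B}(2y_d-w_d)<2g.\tag{11}$$
On the other hand, (9) gives, for groups in $\mathcal B$,
$$\psi\ge\frac{w(z+1)}4-t(y)=\frac{wf}4-\frac{(y+1)(2y-w)}4\ge1-\frac{(g+1)(2y-w)}4.$$
Summing and using (11) yields $\delta>t(g)+|\mathcal B|-g(g+1)/2\ge1$. This contradicts Step 2, so $\ell=1$. ∎

### S.4 Proof of Theorem 1 for $r=k$

**Two categories.** Here $\kappa<0$, so $\dim\mathcal Q\ge t(k)-D\kappa>1$.

**Three categories.** Changing the coordinates $x_j$, take $F_{d0}=I$, and consider one group. Suppose that the binary form $\det(u\Delta_1+v\Delta_2)$ has $k$ distinct roots. Then $\Delta_c=T\Lambda_cH$, with $T,H$ invertible and $\Lambda_c$ diagonal. The vectors $\lambda_l=(\lambda_{1l},\lambda_{2l})$ of diagonal entries are pairwise linearly independent.

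Call $l$ *special* if $\lambda_l$ is proportional to $(1,0)$, $(0,1)$ or $(1,1)$. For odd $k$ there are three special indices, because the difference of two rotations is singular.

For general rotations, the roots are distinct and exactly $\kappa$ indices are not special. One example suffices to show this. For even $k$, take direct sums of planar rotations through general pairs of angles $(\phi,\chi)$. Each block gives the two nonreal ratios $(e^{\pm\mathrm i\phi}-1)/(e^{\pm\mathrm i\chi}-1)$. For odd $k$, use such blocks in $k-3$ dimensions and append the pair $\operatorname{diag}(1,-1,-1)$, $\operatorname{diag}(-1,1,-1)$.

With $\bar G=T'GT$ and $\bar N=T'NH^{-1}$, system (4) becomes
$$\lambda_{cl}\lambda_{ch}\bar G_{lh}+\lambda_{cl}\bar N_{lh}+\lambda_{ch}\bar N_{hl}=0,\qquad c=1,2.\tag{12}$$
For $l\ne h$, these equations determine $\bar N_{lh}$ and $\bar N_{hl}$ without restricting $G$. For special $l=h$, they determine $\bar N_{ll}$ in the same way. For any other $l=h$, they force $\bar G_{ll}=\bar N_{ll}=0$.

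Thus $\mathcal Q$ is isomorphic to the space of $G$ with $v'Gv=0$ for the $D\kappa$ non-special columns $v$ of the matrices $T$. These columns are isotropic because $G=I$ is a solution. In particular, $\dim\mathcal Q\ge\max\{1,t(k)-D\kappa\}$. For $k=2$, they are proportional to $(1,\pm\mathrm i)'$ and force $G$ to be scalar.

For $k\ge3$, the isotropic cone is an irreducible quadric. General isotropic vectors therefore impose independent conditions on $G$ until only multiples of $I$ remain. We must check that general isotropic vectors arise from rotations.

Consider triples $(T,\Lambda_1,\Lambda_2)$ with $T$ invertible and the $\lambda_l$ pairwise independent. Require the first $\kappa$ columns of $T$ to be isotropic and their indices to be non-special. When $k$ is odd, require the last three $\lambda_l$ to equal the three special vectors. These triples form an irreducible variety. Solve (12) for $N$ with $G=H=I$. On the open subset where $N$ is invertible, (4) says that the matrices $I+T\Lambda_cN^{-1}$ are complex orthogonal.

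This subset contains the example above, for which $N$ is the inverse of the original $H$. It is therefore dense and connected, and the determinants equal 1 throughout. Hence general isotropic vectors occur and the lower bound is attained. By semicontinuity, it is the general dimension.

**At least four categories.** Delete the first column, or the last column, of every frame. For the resulting problem with $r=k-1$, the value of $\kappa$ is $(C-3)k(k-1)/2$. Suppose that $D(C-3)\ge2$. Since $k(k-1)\ge t(k)-1$, Section S.3 applies to both deletions. It makes $G$ scalar and every column of each $Y_d$ zero, so $\dim\mathcal Q=1$.

Only $C=4$ and $D=1$ remain. For $k=2$, three of the categories already suffice. For odd $k$, choose nonzero $u\in L_0\cap L_1$ and $v\in L_2\cap L_3$. Then $uv'+vu'$ is a non-scalar form that vanishes on all four subspaces.

For even $k\ge4$, general $L_0,L_1$ are complementary. Let $J_1$ be the involution equal to $+1$ on $L_0$ and $-1$ on $L_1$, and define $J_2$ from $L_2,L_3$ likewise. Both are skew-symmetric because their eigenspaces are isotropic. The symmetric matrix $q=J_1J_2+J_2J_1$ commutes with $J_1$ and $J_2$. It therefore preserves each $L_c$, and so vanishes on it as a form. When $F_0=-F_1=I$ and $F_2=-F_3=\operatorname{diag}(I_2,-I_{k-2})$, it has both eigenvalues $\pm2$. Hence $q$ is generally non-scalar, and $\dim\mathcal Q\ge2$. ∎

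### S.5 Proofs of Theorem 2, Corollary 1 and Theorem 3

**Lemma 3.** *If (T) fails, then for almost all frames and every $(d,c)$, some solution of (3) has $Y_d\notin\mathbb RF_{dc}$.*

*Proof.* On the complex frames where $\dim\mathcal Q$ is minimal, the condition that all solutions have $Y_d\in\mathbb CF_{dc}$ is Zariski closed. Suppose that it holds identically for one pair $(d,c)$. By symmetry it holds for all pairs, so all solutions at general frames have every $Y_d=0$.

Fix $d$ and a $k\times r$ matrix $\Xi$. At general frames, the functional $q\mapsto\operatorname{tr}(\Xi'Y_d)$ on $\mathcal P$ vanishes on $\mathcal Q(L)$, so it equals $\langle q,\omega\rangle$ for some $\omega$. The off-diagonal block of $\sum_c\omega_{dc}$ is then $\mathrm i\Xi/2$. The functional also vanishes on the solutions at nearby frames. By Lemma 1, $q_d=\operatorname{diag}(G,-K_d)$ commutes with $\sum_c\omega_{dc}$, so $G\Xi=-\Xi K_d$. Since $\Xi$ is arbitrary, $q_d$ is scalar. Thus $\dim\mathcal Q=1$, contradicting Theorem 1. ∎

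**Proof of Theorem 2 and Corollary 1.** If (T) holds, part (a) follows from Theorem 1 and Proposition 1(b). If it fails, add a small multiple of a solution from Lemma 3 to the trivial solution. The shift in Proposition 1(a) is nonzero by Assumption 1. This proves (a), and Corollary 1 follows by substituting $r=1$ and $r=k$ in (T).

For (b), the pigeonhole principle gives $r$ workers of each true group $d$ who share a competing group $\pi(d)$. Apply the proof of Proposition 1(b) to these workers. After a scaling and an orthogonal change of coordinates, $\tilde A=A$ and $\tilde O_c^{(\pi(d))}F_{d0}=F_{dc}$.

Suppose that a worker $j$ of a true group $h\ne d$ lies in $\pi(d)$. Equivalence gives $\tilde O_c^{(\pi(d))}\tilde b_j=F_{hc}x_j+\xi$, with $\xi$ independent of $c$. Therefore
$$F_{dc}'F_{hc}x_j=F_{d0}'\tilde b_j-F_{dc}'\xi\qquad\text{for all }c.$$
The stacked left sides thus lie in a subspace of $\mathbb R^{Cr}$ of dimension at most $r+k$, which depends only on the frames of group $d$. Condition (T) implies $(C-1)r\ge(C-1)(r+1)/2>k$, so this subspace is proper.

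Given the frames of group $d$, the vectors $F_{hc}x_j$ are independent and uniform on a sphere of positive radius. The event therefore has probability zero. Almost surely, then, $\pi(d)$ contains only workers of group $d$. So $\pi$ is a bijection, the partitions agree, and part (a) applies. ∎

**Proof of Theorem 3.** For $d=1,2$, choose a unit vector $\bar x_d$ such that the $F_{dc}\bar x_d$ are distinct. Choose $\alpha$ near $(F_{20}-F_{21})\bar x_2$ so that the numbers $\alpha'F_{dc}\bar x_d$ are nonzero and distinct within each of these groups. Those of group 2 take both signs.

Change the sign of $\bar x_1$, if necessary, so that the maximum $m_1$ of group 1 is positive. Let it be attained at $c_1$. Change the sign of $\bar x_2$, if necessary, so that the maximum $m_2>0$ of group 2 is attained at some $c_2\ne c_1$. These are open conditions.

By Lemma 3, take a solution with $Y_1\notin\mathbb RF_{1c_1}$. The polynomial
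$$(\alpha'Y_1\bar x_1)(\alpha'F_{2c_2}\bar x_2)-(\alpha'Y_2\bar x_2)(\alpha'F_{1c_1}\bar x_1)$$
is not identically zero. For $r\ge2$, the irreducible polynomial $\alpha'F_{1c_1}\bar x_1$ would otherwise divide $\alpha'Y_1\bar x_1$. For $r=1$, the same argument applies to $\alpha'F_{1c_1}$, since $F_{1c_1}$ and $F_{2c_2}$ are almost surely not proportional.

Perturb the centroids so that this polynomial is nonzero, and rescale $\bar x_1,\bar x_2$ so that $m_1=m_2=1$. Then $\alpha'Y_1\bar x_1\ne\alpha'Y_2\bar x_2$. Take the other $\bar x_d$ near zero.

Add $u$ times the chosen solution to the trivial one. By Proposition 1(a), the maximum of group $d\in\{1,2\}$ becomes $1+u\alpha'Y_d\bar x_d+O(u^2)$, and it is still attained at $c_d$. Fix a small $u$ for which group 2 wins strictly. Then enlarge $\bar x_1$ slightly, so that group 1 wins at the original parameter and still loses at the new one. All inequalities are strict, which gives the required open set with $\alpha_0=\alpha$.

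If $\kappa<0$, counting equations gives, for each $d$, a solution with $G=0$, $Y_d\ne0$, and zero entries for the other groups. Its multiples shift the objective of group $d$ by arbitrary multiples of $\alpha_0'Y_d\bar x_d$. This number is nonzero for almost all centroids. ∎

### S.6 Proof of Theorem 4

All constants below depend only on the frames and $\tau$. Let $X_d$ have rows $x_j'$ for $V_j=d$, so that $\Theta_{dc}=A\Delta_{dc}X_d'$.

By (5), the matrices $\Delta_{dc}$ of a group, placed side by side, have rank $k$. Stacked vertically, they have rank $r$. Indeed, if $\Delta_{dc}x=0$ for all $c$, then $v=F_{d0}x$ satisfies $v'F_{dc}=x'$ for all $c$, and (5) gives $x=0$. The noiseless matrices in Steps 1 and 2 therefore have ranks $k$ and $r$, and their nonzero singular values are of order $\sqrt{mn}$.

A perturbation of Frobenius norm at most $\sqrt{mn}\,\epsilon$ thus moves the corresponding singular subspaces by $O(\epsilon)$, by the $\sin\Theta$ theorem [12]. So there are $A^\circ=AP^{-1}$ and $X_d^\circ=X_d(H_d')^{-1}$, normalized like $\hat A$ and $\hat X_d$, with
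$$\|\hat A-A^\circ\|_F=O(\sqrt m\,\epsilon),\qquad\|\hat X_d-X_d^\circ\|_F=O(\sqrt n\,\epsilon).$$
Here $P$ and $H_d$ lie in fixed compact sets of invertible matrices. It follows that $\hat\Delta_{dc}=P\Delta_{dc}H_d+O(\epsilon)$.

System (4) for the matrices $P\Delta_{dc}H_d$ has a one-dimensional kernel, spanned by
$$G^\circ=(PP')^{-1},\qquad N_d^\circ=(P')^{-1}F_{d0}H_d.$$
By compactness, its smallest nonzero singular value is bounded below. The vector found in Step 3 is therefore within $O(\epsilon)$ of a unit vector in this kernel. For small $\epsilon$, the matrix $\hat G$ has a bounded inverse, and $\hat G^{-1}\hat N_d=PF_{d0}H_d+O(\epsilon)$. Since $A^\circ PF_{dc}H_d(X_d^\circ)'=AF_{dc}X_d'$, the first assertion follows.

Each worker group has at least $n/\tau^3$ members, and each task cluster has at least $m/\tau$. By the Cauchy–Schwarz inequality, every block average has error $O(\epsilon)$. Enlarging $M$ proves the assertion about labels. ∎

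## References

[1] E. Carlini, M. V. Catalisano and A. V. Geramita. Subspace arrangements, configurations of linear spaces and the quadrics containing them. *Journal of Algebra* 362, 70–83, 2012. arXiv:0909.3802.

[2] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Transactions of the American Mathematical Society* 354, 151–178, 2002.

[3] R. Connelly. Generic global rigidity. *Discrete and Computational Geometry* 33, 549–563, 2005.

[4] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

[5] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28, 20–28, 1979.

[6] S. Ibrahim, X. Fu, N. Kargas and K. Huang. Crowdsourcing via pairwise co-occurrences: identifiability and algorithms. *NeurIPS*, 2019.

[7] B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.

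[8] P. Reizinger, A. Bizeul, A. Juhos, J. E. Vogt, R. Balestriero, W. Brendel and D. Klindt. Cross-entropy is all you need to invert the data generating process. *ICLR*, 2025. arXiv:2410.21869.

[9] G. Roeder, L. Metz and D. P. Kingma. On linear identifiability of learned representations. *ICML*, 2021. arXiv:2007.00810.

[10] C. Tomasi and T. Kanade. Shape and motion from image streams under orthography: a factorization method. *International Journal of Computer Vision* 9, 137–154, 1992.

[11] Q. Xu, Y. Yuan, J. Wang and A. Qu. Crowdsourcing utilizing subgroup structure of latent factor modeling. arXiv:2302.02304, 2023.

[12] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111, 1972.
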